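# Sharp concentration bounds for empirical conditional value-at-risk in the unbounded case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional Value-at-Risk (CVaR) at level $\alpha$ is the average of the worst fraction $1-\alpha$ of outcomes, so its estimates rest on a small part of the data. We determine how well the empirical CVaR concentrates when the loss is only known to be sub-Gaussian or sub-exponential. Our bounds are two-sided, hold for every sample size and need no density. At every level $\alpha$, their leading constant cannot be improved by any estimator. They rest on two results that apply under a general bound on the moment generating function. These give the exact worst-case exponent for all upper deviations, and for lower deviations in an explicit range.

## 1 Introduction

A decision that performs well on average can still lead to rare and ruinous losses. Risk managers therefore monitor the Value-at-Risk (VaR), which is the $\alpha$-quantile of the loss, and the CVaR, which averages the quantiles above level $\alpha$. The loss distribution is seldom known, and its CVaR is usually replaced by that of a sample. Since $\alpha$ is close to one in applications, the dependence of an error bound on $1-\alpha$ matters as much as its dependence on the sample size $n$ and the accuracy $\epsilon$.

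Bounded losses are treated in [4, 18], and losses bounded on one side in [17]. Kolla, Prashanth, Bhat and Jagannathan [9] took up sub-Gaussian and sub-exponential losses. Their bound covers upper deviations only, and its constants depend on the density near the VaR. Two-sided bounds followed in [14], with distribution-dependent constants, and in [3, 13], by a Wasserstein argument. For small $\epsilon$, these have exponents proportional to $n(1-\alpha)^2\epsilon^2$. Mhammedi, Guedj and Williamson [11] obtained the explicit exponent $n(1-\alpha)^2\epsilon^2/(2\sigma^2)$ for lower deviations beyond a data-dependent offset, and conjectured that $(1-\alpha)^2$ can be replaced by $1-\alpha$. For a modified estimator and a locally Lipschitz quantile function, Bartl and Eckstein [1] proved bounds that are optimal up to absolute constants.

Here we find the best possible constant. For a $\sigma$-sub-Gaussian loss and $\alpha>1/2$, the error of the empirical CVaR exceeds $\epsilon$ with probability at most
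$$
3\exp\left(-\frac{(1-\alpha)(2\alpha-1)}{4\alpha\ln\frac{\alpha}{1-\alpha}}\cdot\frac{n\epsilon^2}{\sigma^2}\right).
$$
No estimator satisfies such a bound with a larger coefficient of $n\epsilon^2$. Thus the dependence conjectured in [11] is correct up to one logarithmic factor, and that factor is necessary. We also find the best constant for $\alpha\le1/2$ and for sub-exponential losses. The proofs show that the worst case is a distribution with two atoms.

Section 2 fixes notation. The bounds are stated and discussed in Section 3 and proved in Section 4. Section 5 lists the questions left open.

## 2 Background

Fix $\alpha\in(0,1)$, and write $\beta=1-\alpha$ and $k=n\beta$. We do not require $k$ to be an integer. For an integrable random variable (r.v.) $X$ with quantile function $F^{-1}$, the VaR is $v_\alpha=F^{-1}(\alpha)$, and the CVaR is
$$
c_\alpha=\frac1\beta\int_\alpha^1F^{-1}(u)\,du=\min_{t\in\mathbb R}\left\{t+\frac1\beta\,\mathbb E(X-t)^+\right\}. \tag{1}
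$$
The minimum is attained at $v_\alpha$ [15]. Given i.i.d. copies $X_1,\dots,X_n$ of $X$, the estimator studied in [9] is the CVaR of their empirical distribution:
$$
\hat c_{n,\alpha}=\min_{t}\Big\{t+\frac1k\sum_{i}(X_i-t)^+\Big\}
=\frac1k\max\Big\{\sum_i\pi_iX_i:\ 0\le\pi_i\le1,\ \sum_i\pi_i=k\Big\}. \tag{2}
$$

Let $\psi_X(\lambda)=\ln\mathbb Ee^{\lambda(X-\mathbb EX)}$. We write $B_p$ for a Bernoulli$(p)$ r.v. and $\phi_p=\psi_{B_p}$. Relative entropy is denoted by $\mathrm{KL}$, and $\mathrm{kl}(q,p)$ is the relative entropy of $B_q$ with respect to $B_p$.

**Definition 1.** Given an even function $\Psi:\mathbb R\to[0,\infty]$, let $\mathcal C$ be the class of integrable r.v.s with $\psi_X\le\Psi$. Its *gap function* is
$$
\Delta(p)=\sup\{y\ge0:\ yB_p\in\mathcal C\},\qquad 0<p<1.
$$

We assume throughout that $0<\Delta(p)<\infty$ for all $p$. For $y\geq0$, we then have $yB_p\in\mathcal C$ exactly when $y\le\Delta(p)$.

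**Definition 2.** For $\sigma>0$ and $b\ge0$, the $(\sigma,b)$-*sub-exponential* class is given by $\Psi(\lambda)=\sigma^2\lambda^2/2$ for $|\lambda|\le1/b$, and $\Psi=\infty$ elsewhere. The case $b=0$ is the $\sigma$-*sub-Gaussian* class.

By Fatou's lemma, the range $|\lambda|<1/b$ used in [9] defines the same class.

The gap function of these classes is known (see Lemma 2). Let $p\le1/2$ and $z=\ln\frac{1-p}{p}$. Then $\Delta(1/2)=2\sigma$, and
$$
\begin{cases}
\Delta(p)^2=2\sigma^2z/(1-2p) &\text{if } 2z(1-2p)b^2\le\sigma^2,\\[2pt]
\phi_p(\Delta(p)/b)=\sigma^2/(2b^2)&\text{otherwise.}
\end{cases} \tag{3}
$$

## 3 Concentration bounds

The first two bounds hold for every class in Definition 1. The next two are closed-form bounds for sub-Gaussian and sub-exponential r.v.s, and the last result shows that their constants are optimal. All four bounds hold for every $n\ge1$.

**Proposition 1 (*Upper deviations: exact exponent*).** For $\epsilon>0$, let
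$$
R(\epsilon)=\inf\{\mathrm{kl}(q,p):\ 0<p<q\le\beta,\ \Delta(p)(q-p)>\beta\epsilon\},
$$
with $\inf\emptyset=\infty$. Every $X\in\mathcal C$ satisfies
$$
\mathbb P[\hat c_{n,\alpha}-c_\alpha>\epsilon]\le e^{-nR(\epsilon)}.
$$
The exponent is exact:
$$
\lim_{n\to\infty}\frac1n\ln\sup_{X\in\mathcal C}\mathbb P[\hat c_{n,\alpha}-c_\alpha>\epsilon]=-R(\epsilon).
$$

*Proof.* Given in Section 4.2.

**Proposition 2 (*Lower deviations: exact exponent*).** Let $\alpha\ge1/2$, and put
$$
\Delta=\Delta(\beta),\qquad s_0=\frac{3\alpha}{10\beta},\qquad \epsilon_0=\Delta\left(1-\frac1{\beta+\alpha e^{s_0}}\right).
$$
For $0<\epsilon\le\epsilon_0$, every $X\in\mathcal C$ satisfies
$$
\mathbb P[c_\alpha-\hat c_{n,\alpha}>\epsilon]\le2\exp\big(-n\,\mathrm{kl}(\beta-\beta\epsilon/\Delta,\ \beta)\big).
$$
The r.v. $X=\Delta B_\beta$ attains this exponent as $n\to\infty$.

*Proof.* Given in Section 4.3.

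The restriction on $\epsilon$ is mild at the usual levels. Every $X\in\mathcal C$ has $c_\alpha-\mathbb EX\le\alpha\Delta$ (see Section 4.3), whereas $\epsilon_0>0.996\,\Delta$ for $\alpha=0.95$.

For the remaining results, define
$$
V=\frac{p_*(1-p_*)\,\Delta(p_*)^2}{\beta^2},\qquad p_*=\min\{\beta,1/2\}. \tag{4}
$$

**Proposition 3 (*Two-sided bound: sub-Gaussian case*).** Let $X$ be $\sigma$-sub-Gaussian. For all $\epsilon>0$,
$$
\mathbb P[\hat c_{n,\alpha}-c_\alpha>\epsilon]\le e^{-n\epsilon^2/(2V)},\qquad
\mathbb P[c_\alpha-\hat c_{n,\alpha}>\epsilon]\le2e^{-n\epsilon^2/(2V)},
$$
where
$$
V=\frac{2\sigma^2\alpha\ln\frac{\alpha}{1-\alpha}}{(1-\alpha)(2\alpha-1)}\ \text{ if }\alpha>\tfrac12,
\qquad V=\frac{\sigma^2}{(1-\alpha)^2}\ \text{ if }\alpha\le\tfrac12.
$$
Moreover, if $\alpha\ge1/2$, then $R(\epsilon)=\mathrm{kl}(\beta,p_\epsilon)$, where $p_\epsilon\in(0,\beta)$ is the unique solution of $\Delta(p)(1-p/\beta)=\epsilon$.

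*Proof.* Given in Section 4.4.

The bound of [11] has $\sigma^2/(1-\alpha)^2$ in place of $V$. For $\alpha=0.95$, $0.99$ and $0.999$, this is larger than $V$ by factors of about $3.2$, $10.8$ and $72$.

**Proposition 4 (*Two-sided bound: sub-exponential case*).** Let $X$ be $(\sigma,b)$-sub-exponential with $b\ge0$, and let
$$
G(\epsilon)=\int_0^\epsilon\frac{u\,du}{V+bu/\beta}\ \ge\ \frac{\epsilon^2}{2(V+b\epsilon/\beta)}.
$$
For all $\epsilon>0$,
$$
\mathbb P[\hat c_{n,\alpha}-c_\alpha>\epsilon]\le e^{-nG(\epsilon)},\qquad
\mathbb P[c_\alpha-\hat c_{n,\alpha}>\epsilon]\le2e^{-nG(\epsilon)}.
$$
Consequently, for $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
|\hat c_{n,\alpha}-c_\alpha|\le\sqrt{\frac{2V\ln(3/\delta)}{n}}+\frac{b\ln(3/\delta)}{n(1-\alpha)}. \tag{5}
$$

*Proof.* Given in Section 4.4.

For fixed $\sigma,b>0$, equation (3) gives $V\sim b^2\ln^2(1/\beta)/\beta$ as $\beta\to0$. The heavier tail thus costs one more logarithm than the sub-Gaussian tail.

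**Proposition 5 (*Optimality*).** Let $\mathcal C$ be the $(\sigma,b)$-sub-exponential class with $b\ge0$, and let $\alpha\in(0,1)$.

(a) With the infimum taken over all estimators $\tilde c_n$ based on $n$ samples,
$$
\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \frac{-1}{n\epsilon^2}\ln\inf_{\tilde c_n}\sup_{X\in\mathcal C}\mathbb P[|\tilde c_n-c_\alpha|>\epsilon]=\frac1{2V}.
$$

(b) If $b>0$, then $R(\epsilon)\sim\beta\epsilon/b$ as $\epsilon\to\infty$.

*Proof.* Given in Section 4.5.

By (a), no estimator allows a smaller $V$ in (5). By (b), the coefficient $b/(1-\alpha)$ cannot be reduced for the empirical CVaR.

**Remark.** The conjecture of [11] does not hold verbatim, even with its offset. In our notation, with $\delta=e^{-u}$, it asserts that
$$
\mathbb P\Big[c_\alpha-\hat c_{n,\alpha}\ge\sigma\sqrt{2u/k}+|X^\circ-\mathbb EX|\big(\sqrt{u/(2k)}+u/(3k)\big)\Big]\le3e^{-u},
$$
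where $X^\circ$ is the $\lceil k\rceil$-th largest sample. Take $X=\Delta B_\beta$ with $\Delta=\Delta(\beta)\ge2\sigma$. Then $X^\circ=0$ whenever $\hat c_{n,\alpha}<c_\alpha$. By the central limit theorem, the left side tends to the standard Gaussian tail at $\sqrt{2u/\alpha}\,(\sigma/\Delta+\beta/2)$. For $\alpha\ge0.6$ we have $(\sigma/\Delta+\beta/2)^2<\alpha$, so this tail exceeds $3e^{-u}$ for large $u$.

## 4 Proofs

We write $X=F^{-1}(U)$ and $X_i=F^{-1}(U_i)$, where $U,U_1,\dots,U_n$ are independent and uniform on $(0,1)$.

### 4.1 Three preliminary lemmas

The facts in this subsection are classical or follow quickly from classical ones. We include proofs for completeness.

**Lemma 1.** If $X\in\mathcal C$, then $\mathcal C$ contains every conditional expectation of $X$. It also contains $f(X)$ for every nondecreasing 1-Lipschitz function $f$.

*Proof.* The first claim is Jensen's inequality. For the second, $g(x)=x-f(x)$ is nondecreasing. Chebyshev's association inequality and Jensen's inequality give
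$$
\mathbb Ee^{\lambda X}\ge\mathbb Ee^{\lambda f(X)}\,\mathbb Ee^{\lambda g(X)}\ge\mathbb Ee^{\lambda f(X)}\,e^{\lambda\mathbb Eg(X)}.\qquad\blacksquare
$$

The next lemma contains the Kearns–Saul inequality [7, 16]. A version for a bounded range of $\lambda$ appears in [8].

**Lemma 2.** Let $p\le1/2$, $z=\ln\frac{1-p}p$ and $\kappa_p(s)=2\phi_p(s)/s^2$, with $\kappa_p(0)=p(1-p)$. Then
$$
\phi_p''(s)=\frac1{4\cosh^2((s-z)/2)}\le p(1-p)e^{(1-2p)s}. \tag{6}
$$
The function $\kappa_p$ increases on $(-\infty,2z]$ and decreases afterwards, with
$$
\kappa_p(2z)=\frac{1-2p}{2z}=p(1-p)\frac{\sinh z}{z},
$$
read as a limit when $z=0$. For the $(\sigma,b)$-sub-exponential class,
$$
\Delta(p)^2\,\kappa_p\big(\min\{\Delta(p)/b,\,2z\}\big)=\sigma^2. \tag{7}
$$

*Proof.* We have $\phi_p''(s)=p(1-p)e^s/(1-p+pe^s)^2$ and $1-p+pe^s\ge e^{ps}$, which give (6).

The function $f(s)=s\phi_p'(s)-2\phi_p(s)$ satisfies $f(0)=f'(0)=f(2z)=0$ and $f''(s)=s\phi_p'''(s)$. By (6), it is strictly convex on $(0,z)$ and strictly concave on either side. Hence $f>0$ on $(0,2z)$ and $f<0$ outside $[0,2z]$. Since $\kappa_p'(s)=2f(s)/s^3$, the monotonicity follows.

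Finally, $yB_p\in\mathcal C$ means $y^2\sup_{|s|\le y/b}\kappa_p(s)\le\sigma^2$. This yields (7), of which (3) is a restatement. ∎

The third lemma uses the interpolation argument behind Bennett's inequality [2].

**Lemma 3.** Let $\alpha\ge1/2$ and $\Delta=\Delta(\beta)$. Suppose that $Z\in\mathcal C$, $Z\ge0$ and $\mathbb P[Z>0]\le\beta$. Then
$$
\mathbb EZ\le\beta\Delta,\qquad \operatorname{Var}Z\le\alpha\beta\Delta^2,\qquad \psi_Z(-\theta)\le\phi_\beta(-\theta\Delta)\quad\text{for all }\theta\ge0.
$$

*Proof.* The variance is finite because $\Psi$ is finite at some $\lambda\neq0$. Write $\operatorname{Var}Z=\alpha\beta d^2$, where we may assume $d>0$. By Cauchy–Schwarz, $(\mathbb EZ)^2\le\beta\,\mathbb EZ^2$, which rearranges to $\mathbb EZ\le\beta d$. Thus $Z-\mathbb EZ\ge-\beta d$.

Let $f$ be the quadratic that matches $e^{\lambda x}$ in value at $-\beta d$, and in value and slope at $\alpha d$. By the interpolation remainder formula, $e^{\lambda x}-f(x)$ has the sign of $\lambda^3(x+\beta d)(x-\alpha d)^2$. The r.v.s $Z-\mathbb EZ$ and $d(B_\beta-\beta)$ have the same first two moments, and the latter is supported on the two nodes. Hence, for $\theta\ge0$,
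$$
\psi_Z(-\theta)\le\phi_\beta(-\theta d)\le\phi_\beta(\theta d)\le\psi_Z(\theta)\le\Psi(\theta).
$$
The second inequality uses $\phi_\beta''(-s)\le\phi_\beta''(s)$ for $s\ge0$. Since $\Psi$ is even, $dB_\beta\in\mathcal C$, so $d\le\Delta$. All three claims follow. ∎

### 4.2 Proof of Proposition 1

The main step replaces a distribution by one with two atoms. The replacement is the Gauss quadrature rule for the functions $1,x,e^{\theta x},xe^{\theta x}$, and part (c) below is an inequality of Chebyshev–Markov–Stieltjes type [6]. We give a direct proof.

**Lemma 4.** Let $Z\ge0$ be nonconstant with finitely many values, and suppose $\mathbb P[Z=0]>0$. For $\theta>0$, let $\mathbb P_\theta$ have density proportional to $e^{\theta Z}$ with respect to $\mathbb P$. There exist $0<p<r<1$, continuous in $\theta$, such that with $y=\theta^{-1}\ln\frac{r(1-p)}{p(1-r)}$:

(a) $\phi_p(\theta y)=\psi_Z(\theta)$ and $y(r-p)=\psi_Z'(\theta)$;

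(b) $\phi_p(\lambda y)\le\psi_Z(\lambda)$ for all real $\lambda$;

(c) $r\le\mathbb P_\theta[Z>0]$.

*Proof.* Consider the map $(p,r)\mapsto(\mathrm{kl}(p,r),\mathrm{kl}(r,p))$ from $\{0<p<r<1\}$ to $(0,\infty)^2$. With $s=\ln\frac{r(1-p)}{p(1-r)}$, its Jacobian determinant is
$$
\frac{(r-p)^2}{p(1-p)r(1-r)}-s^2=4\sinh^2(s/2)-s^2>0.
$$
The map is also proper. Indeed, if $p\to0$ with $\mathrm{kl}(r,p)$ bounded, then $r\to0$, and so $\mathrm{kl}(p,r)\to0$. The case $r\to1$ is symmetric, and both divergences vanish at the remaining boundary points.

A proper local homeomorphism from a connected domain to the quadrant is a covering, and hence a homeomorphism. We can therefore solve, continuously in $\theta$,
$$
\mathrm{kl}(p,r)=\psi_Z(\theta),\qquad \mathrm{kl}(r,p)=\theta\psi_Z'(\theta)-\psi_Z(\theta).
$$
The left sides equal $\phi_p(\theta y)$ and $\theta y(r-p)-\phi_p(\theta y)$. This proves (a).

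Let $T$ be the translate of $yB_p$ with mean $\mathbb EZ$, and let $a_0<a_1$ be its atoms. Let $\nu$ be the law of $Z$ minus the law of $T$. If $\nu=0$, then (b) and (c) are equalities, so assume $\nu\ne0$.

The exponential sum $S(\lambda)=\int e^{\lambda x}d\nu(x)$ has zeros of order at least two at $0$ and at $\theta$. By Descartes' rule of signs [12, Part V], its number of real zeros, with multiplicity, is at most the number of sign changes among the ordered atoms of $\nu$. Only the atoms at $a_0$ and $a_1$ can be negative. So the sign pattern is $+,-,+,-,+$, and $S$ has two double zeros and no others. It follows that $S\ge0$, which is (b), and that $a_0>0$.

For (c), let $H(t)=\int_{(-\infty,t]}e^{\theta x}d\nu(x)$. This function has compact support, since $S(\theta)=0$. Integration by parts gives
$$
\int H(t)\,dt=-S'(\theta)=0,\qquad\int H(t)e^{-\theta t}\,dt=S(0)/\theta=0. \tag{8}
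$$
Suppose that $H(a_0)\ge0$. The sign pattern then forces $H\ge0$ to the left of $a_1$, $H\le0$ to its right, and $H\not\equiv0$. Thus $\int H(t)(e^{-\theta t}-e^{-\theta a_1})\,dt>0$, contradicting (8). So $H(a_0)<0$, which says that $\mathbb P_\theta[Z\le a_0]<1-r$. This proves (c). ∎

*Proof of Proposition 1.* Let $A=\{\hat c_{n,\alpha}-c_\alpha>\epsilon\}$, and assume $\mathbb P[A]>0$.

*Step 1: reduction to one sample.* This step is Csiszár's argument [5]. Let $P$ be the uniform law on $(0,1)$, and let $Q$ be the common law of each $U_i$ given $A$. The conditional law of $(U_1,\dots,U_n)$ has relative entropy $-\ln\mathbb P[A]$ with respect to $P^n$. Superadditivity gives
$$
n\,\mathrm{KL}(Q\|P)\le-\ln\mathbb P[A].
$$
It therefore suffices to show $\mathrm{KL}(Q\|P)\ge R(\epsilon)$.

By (2), $t+\mathbb E_Q(X-t)^+/\beta\ge\mathbb E[\hat c_{n,\alpha}\mid A]$ for every $t$. Hence the CVaR $c_Q$ of $X$ under $Q$ exceeds $c_\alpha+\epsilon$.

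*Step 2: removing the lower part of $X$.* We construct a nonnegative $Z$, belonging to $\mathcal C$ under $P$, such that
$$
P[Z>0]\le\beta,\qquad Q[Z>0]\le\beta,\qquad x:=\mathbb E_QZ-\mathbb E_PZ>\beta\epsilon. \tag{9}
$$
Since $Q\ll P$, there is $u\in(0,1)$ with $Q[U>u]=\beta$.

If $u<\alpha$, take $Z=(X-v_\alpha)^+$. Then (1) gives $\beta(c_Q-c_\alpha)\le x$.

If $u\ge\alpha$, put $a=\mathbb E_P[X\mid U\le u]$ and $Z=(X-a)\mathbb I\{U>u\}$. Then $\beta c_Q=\beta a+\mathbb E_QZ$. Also $\beta c_\alpha\ge\beta a+\mathbb E_PZ$, because $\int_\alpha^uF^{-1}\ge(u-\alpha)a$.

In both cases (9) holds, and $Z\in\mathcal C$ by Lemma 1. Now truncate $Z$ at a high level, and take its $P$-conditional expectation on a fine partition of its range, with $\{0\}$ as one cell. This preserves (9) and membership in $\mathcal C$. We may thus assume that $Z$ has finitely many values.

*Step 3: reduction to two atoms.* For $\theta>0$, take $p,r,y$ from Lemma 4. Put $q=\min\{r,\beta\}$ and $x_\theta=y(q-p)$. Part (b) gives $y\le\Delta(p)$.

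We claim that $\mathrm{KL}(Q\|P_\theta)\ge\mathrm{kl}(q,r)$. This is trivial if $r\le\beta$. Otherwise $Q[Z>0]\le\beta<r\le P_\theta[Z>0]$ by part (c), and the data processing inequality applies. Using part (a), we obtain
$$
\begin{aligned}
\mathrm{KL}(Q\|P)&=\mathrm{KL}(Q\|P_\theta)+\theta x-\psi_Z(\theta)\\
&\ge\mathrm{kl}(q,r)+\theta x-\phi_p(\theta y)=\mathrm{kl}(q,p)+\theta(x-x_\theta).
\end{aligned} \tag{10}
$$
As $\theta\to0$, we have $x_\theta\le\psi_Z'(\theta)\to0$. As $\theta\to\infty$, (10) forces $\liminf x_\theta\ge x$. By continuity, some $\theta$ has $\beta\epsilon<x_\theta<x$. The corresponding pair $(p,q)$ is admissible in the definition of $R(\epsilon)$, and (10) gives $\mathrm{KL}(Q\|P)\ge R(\epsilon)$.

*Step 4: exactness.* Let $(p,q)$ be admissible and $X=\Delta(p)B_p$. Then $c_\alpha=\Delta(p)p/\beta$ and $\hat c_{n,\alpha}=\Delta(p)\min\{1,N/k\}$, where $N\sim\mathrm{Bin}(n,p)$. So $A$ contains $\{N\ge nq\}$, which has probability $e^{-n\,\mathrm{kl}(q,p)+o(n)}$. Optimizing over $(p,q)$ completes the proof. ∎

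### 4.3 Proof of Proposition 2

When fewer than $k$ samples fall in the upper tail, the estimator must use samples from below the VaR. The following moment inequality controls their contribution.

**Lemma 5.** Let $D_1,\dots,D_m\ge0$ be i.i.d. with mean $d$, and let $0<j<m$ be real. Put
$$
L=\min\Big\{\sum_i\pi_iD_i:\ 0\le\pi_i\le1,\ \sum_i\pi_i=j\Big\},\qquad\gamma=\lfloor m-j\rfloor+1.
$$
Then $\mathbb EL^\gamma\le(jd)^\gamma$.

*Proof.* Let $M_t=\#\{i:D_i\le t\}$. The optimal weights fill the smallest values first, so $L=\int_0^\infty(j-M_t)^+dt$. Since $m-\gamma+1\ge j$,
$$
\big[(1-M_t/j)^+\big]^\gamma\le\prod_{l=0}^{\gamma-1}\Big(1-\frac{M_t}{m-l}\Big)=\binom{m-M_t}{\gamma}\Big/\binom m\gamma.
$$
The right side has mean $\mathbb P[D_1>t]^\gamma$. Minkowski's inequality now gives $\|L\|_\gamma\le j\int_0^\infty\mathbb P[D_1>t]\,dt=jd$. ∎

**A decomposition of the error.** As in [11], we bound the estimator from below through the weights in (2). For now, $\alpha\in(0,1)$ is arbitrary. Put
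$$
a=\mathbb E[X\mid U\le\alpha],\qquad g=c_\alpha-a,\qquad d=v_\alpha-a\in[0,g],\qquad Z=(X-a)\mathbb I\{U>\alpha\}.
$$
Then $Z\in\mathcal C$ by Lemma 1, and $\mathbb EZ=\mathbb E(X-a)=\beta g$. If $\alpha\ge1/2$, Lemma 3 gives $g\le\Delta(\beta)$, and in particular $c_\alpha-\mathbb EX=\alpha g\le\alpha\Delta(\beta)$.

Call sample $i$ *high* if $U_i>\alpha$, and *low* otherwise. Let $N\sim\mathrm{Bin}(n,\beta)$ count the high samples, and let $\mathcal F$ be generated by the r.v.s $\max\{U_i,\alpha\}$. Given $\mathcal F$, the differences $D_i=v_\alpha-X_i$ of the low samples are i.i.d., nonnegative and of mean $d$.

If $N\ge k$, give each high sample the weight $k/N$. If $N<k$, give each high sample the weight $1$, and distribute the remaining weight $j=k-N$ over the $m=n-N$ low samples as in Lemma 5. Then (2) yields
$$
k(c_\alpha-\hat c_{n,\alpha})\le W_0+W_1, \tag{11}
$$
where
$$
W_0=kg-\min\{1,k/N\}\sum_iZ_i,\qquad W_1=(L-jd)\,\mathbb I\{N<k\}.
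$$
Note that $W_0$ is $\mathcal F$-measurable, and that the conditional law of $W_1$ given $\mathcal F$ depends only on $N$.

**Lemma 6.** For all $\theta>0$,
$$
\mathbb Ee^{\theta W_0}\le\tfrac54e^{n\psi_Z(-\theta)},\qquad
\mathbb Ee^{\theta(W_0+W_1)}\le\tfrac54e^{n[\alpha\psi_Z(-\theta)+\beta\psi_X(-\theta)]}.
$$

*Proof.* For all real $t$, we have $e^{t^+}\le\frac54e^t-\frac23t$. For $t\ge0$, this follows from $e^t\ge et$. For $t<0$, it holds because the minimum of the right side is $\frac23(1+\ln\frac{15}8)>1$. Apply this inequality to the centered r.v. $(k-N)\ln(1/\zeta)$ to get
$$
\mathbb E\zeta^{\min\{N,k\}}\le\tfrac54\,\mathbb E\zeta^N=\tfrac54(\alpha+\beta\zeta)^n,\qquad0<\zeta\le1. \tag{12}
$$

Let $\tau=\mathbb E[e^{-\theta Z}\mid U>\alpha]\le1$. Using Jensen's inequality when $N>k$, we have
$$
\mathbb E[e^{\theta W_0}\mid N]\le e^{\theta kg}\tau^{\min\{N,k\}}.
$$
The first claim follows from (12), since $\alpha+\beta\tau=\mathbb Ee^{-\theta Z}$ and $kg=n\,\mathbb EZ$.

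For the second claim, assume $\psi_X(-\theta)<\infty$ and let $\chi=\mathbb E[e^{-\theta\beta(X-a)}\mid U\le\alpha]\ge1$. On $\{N<k\}$, equal weights give $W_1\le\frac jm\sum(D_i-d)$, where $j/m\le\beta$ and $D_i-d=a-X_i$. The moment generating function of a centered r.v. is nondecreasing on $[0,\infty)$. Hence, for every value of $N$,
$$
\mathbb E[e^{\theta W_1}\mid\mathcal F]\le\chi^{\,n-\min\{N,k\}}.
$$
Applying (12) with $\zeta=\tau/\chi$ gives
$$
\mathbb Ee^{\theta(W_0+W_1)}\le\tfrac54e^{\theta kg}(\alpha\chi+\beta\tau)^n.
$$
Finally, $\alpha\chi+\beta\tau=\mathbb Ee^{-\theta[\alpha Z+\beta(X-a)]}$, and Hölder's inequality proves the claim. ∎

We prove a slightly more flexible statement than Proposition 2, which is used again in Section 4.4.

**Lemma 7.** Let $\alpha\ge1/2$, $\Delta=\Delta(\beta)$ and $0<s\le s_0$. If
$$
J\le\min\{s\beta\epsilon/\Delta-\phi_\beta(-s),\ s\beta/2\},
$$
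then $\mathbb P[c_\alpha-\hat c_{n,\alpha}>\epsilon]\le2e^{-nJ}$.

*Proof.* On $\{N<k\}$, we have $\gamma>m-j=\alpha n$ and $jd\le k\Delta$. Lemma 5 and Markov's inequality give
$$
\mathbb P[W_1>k\Delta u\mid\mathcal F]\le(1+u)^{-\alpha n},\qquad u\ge0.
$$
Let $\eta\ge0$ be independent of the sample, with $\mathbb P[\eta>u]=(1+u)^{-\alpha n}$. By (11), it suffices to bound $\mathbb P[W_0+k\Delta\eta>k\epsilon]$.

Apply Markov's inequality with $\theta=s/\Delta$, together with Lemmas 3 and 6. This gives
$$
\mathbb P[W_0+k\Delta\eta>k\epsilon\mid\eta]\le\tfrac54\exp\big(-nJ+ks\min\{\eta,1/2\}\big).
$$
Truncating $\eta$ is allowed because the right side exceeds one when $\eta\ge1/2$.

Since $\ln(1+u)\ge4u/5$ on $[0,1/2]$, the r.v. $\min\{\eta,1/2\}$ is stochastically dominated by an exponential r.v. of rate $4\alpha n/5$. Therefore
$$
\mathbb Ee^{ks\min\{\eta,1/2\}}\le\Big(1-\frac{5\beta s}{4\alpha}\Big)^{-1}\le\frac85.
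$$
The two constants multiply to $2$. ∎

*Proof of Proposition 2.* Choose $s\in(0,s_0]$ with $\epsilon/\Delta=1-1/(\beta+\alpha e^s)$. Equivalently, $-\phi_\beta'(-s)=\beta\epsilon/\Delta$. Then
$$
J:=s\beta\epsilon/\Delta-\phi_\beta(-s)=\mathrm{kl}(\beta-\beta\epsilon/\Delta,\ \beta).
$$
By (6), $\phi_\beta''(-u)$ decreases in $u\ge0$. Hence
$$
J=\int_0^su\,\phi_\beta''(-u)\,du\le\frac s2\int_0^s\phi_\beta''(-u)\,du=\frac{s\beta\epsilon}{2\Delta}\le\frac{s\beta}2,
$$
and Lemma 7 applies. For $X=\Delta B_\beta$, the deviation event is $\{N<n(\beta-\beta\epsilon/\Delta)\}$, which has probability $e^{-nJ+o(n)}$. ∎

### 4.4 Proofs of Propositions 3 and 4

We prove Proposition 4 first. Put $w=\beta^2V$, so that
$$
G(\epsilon)=\int_0^{\beta\epsilon}\frac{u\,du}{w+bu}.
$$
With $\theta_*=\min\{\beta\epsilon/w,\,1/b\}$, we have
$$
\theta_*\beta\epsilon-\frac{w\theta_*^2}2=\int_0^{\beta\epsilon}\min\Big\{\frac uw,\frac1b\Big\}\,du\ge G(\epsilon). \tag{13}
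$$

**The case $\alpha\le1/2$.** Here $w=\sigma^2$. Every pair admissible for $R(\epsilon)$ satisfies
$$
\mathrm{kl}(q,p)\ge\theta_*\Delta(p)(q-p)-\phi_p(\theta_*\Delta(p))\ge G(\epsilon).
$$
Proposition 1 then gives the upper deviation bound. The lower deviation bound follows from (11), (13) and Lemma 6, since both $Z$ and $X$ belong to $\mathcal C$.

From now on, let $\alpha>1/2$ and $\Delta=\Delta(\beta)$, so that $w=\alpha\beta\Delta^2$.

**Upper deviations.** Let $0<p<q\le\beta$, $y=\Delta(p)$ and $\ell=\ln\frac{q(1-p)}{p(1-q)}$. We claim that
$$
\Phi:=(y-b\ell)\,\frac{y(q-p)}{\ell}\le q(1-q)\Delta(q)^2\le w. \tag{14}
$$
The second inequality is Lemma 3 applied to $\Delta(q)B_q$.

For the first, fix $q$ and use $z=\ln\frac{1-p}p$ as the variable, with primes denoting derivatives in $z$. Then $\ell'=1$ and $\ell\le z$. The function $\omega(s)=1/s-1/(e^s-1)$ is decreasing on $(0,\infty)$, because $2\sinh(s/2)>s$. The identity
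$$
\frac{p(1-p)}{q-p}=p+\frac1{e^\ell-1} \tag{15}
$$
shows that $(q-p)/\ell$ has logarithmic derivative $p-\omega(\ell)$.

The function $y$ is continuous in $z$. The first case of (3) holds on an initial interval of $z$, and the second holds afterwards. We treat them in turn.

In the first case, $y^2=2\sigma^2z/\tanh(z/2)$, so
$$
2y'/y=1/z-1/\sinh z=\omega(z)-p. \tag{16}
$$
Thus $y^2(q-p)/\ell$ has logarithmic derivative $\omega(z)-\omega(\ell)\le0$. It dominates $\Phi$ and tends to $q(1-q)\Delta(q)^2$ as $p\uparrow q$. This proves (14) in the first case.

In the second case, put $s=y/b$ and $r=pe^s/(1-p+pe^s)$. The partial derivatives of $\phi_p(s)$ in $s$ and $z$ are $r-p$ and $p(1-p)s-(r-p)$. Differentiating (3), and using (15) with $(r,s)$ in place of $(q,\ell)$, gives
$$
s'=s(\omega(s)-p)<1.
$$
So $y-b\ell$ is decreasing. While it is positive, $y(q-p)/\ell$ has logarithmic derivative $\omega(s)-\omega(\ell)<0$. Hence $\Phi$ decreases while it is positive, and once nonpositive it stays so. Inequality (14) holds where this case begins, either by the first case or in the limit $p\uparrow q$. It therefore holds throughout.

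Now fix $p$, and regard $\mathrm{kl}(q,p)$ as a function of $u=y(q-p)$. Its derivative is $\ell/y$, which is at least $u/(w+bu)$ by (14). Integration gives $R(\epsilon)\ge G(\epsilon)$, and Proposition 1 applies.

**Lower deviations.** Put
$$
\rho=\frac\beta\alpha=e^{-z},\qquad h=\alpha-\beta=\frac{1-\rho}{1+\rho},\qquad s=\frac{\epsilon}{\alpha\Delta},\qquad s_1=\tfrac35(1-\rho^2).
$$
Since $2\rho(1-\rho^2)<1$, we have $s_1\le s_0$.

Suppose first that $s\le s_1$. Lemma 2 gives $\phi_\beta(-s)\le\alpha\beta s^2/2$. Lemma 7 therefore applies with $J=\alpha\beta s^2/2=\epsilon^2/(2V)\ge G(\epsilon)$.

Suppose next that $s>s_1$, and let $t=\theta_*\Delta=\min\{s,\Delta/b\}$. By Lemma 3,
$$
\alpha\psi_Z(-\theta_*)+\beta\psi_X(-\theta_*)\le\frac{t^2}2\Big[\alpha\kappa_\beta(-t)+\frac{\beta\sigma^2}{\Delta^2}\Big].
$$
In view of (11), (13) and Lemma 6, it remains to prove
$$
\alpha\kappa_\beta(-t)+\beta\sigma^2/\Delta^2\le\alpha\beta. \tag{17}
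$$
Let $M(x)=2\int_0^1(1-u)e^{ux}du$. Taylor's formula and (6) give $\kappa_\beta(x)\le\alpha\beta M(hx)$ for all real $x$.

If $t\ge s_1$, use $M(-x)\le1-\frac x3(1-\frac x4)$ at $x=hs_1=\frac35(1-\rho)^2$. With Lemma 2, this gives
$$
\frac{\kappa_\beta(-t)}{\alpha\beta}\le M(-hs_1)\le1-0.17(1-\rho)^2.
$$
Lemma 2 also gives
$$
\frac{\sigma^2}{\alpha\beta\Delta^2}\le\frac{\sinh z}z\le1+\frac{\cosh z-1}3=1+\frac{(1-\rho)^2}{6\rho}.
$$
Add these inequalities with weights $\alpha$ and $\beta$. Since $\beta/\rho=\alpha$ and $1/6<0.17$, we obtain (17).

If $t<s_1$, then $t=\Delta/b<1$, and (7) gives $\sigma^2/\Delta^2\le\alpha\beta M(ht)$. The convex function $\alpha e^{-x}+\beta e^x$ equals one at $0$ and at $z$. Since $ht\le h=\tanh(z/2)\le z$, it follows that $\alpha M(-ht)+\beta M(ht)\le1$. Again (17) holds.

**The confidence bound.** Let $\epsilon(t)=\sqrt{2Vt}+bt/\beta$. Then $\epsilon\epsilon'\ge V+b\epsilon/\beta$, so $G(\epsilon(t))\ge t$. Taking $t=\ln(3/\delta)/n$ gives (5). This completes the proof of Proposition 4. ∎

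*Proof of Proposition 3.* The two bounds are Proposition 4 with $b=0$, and the formula for $V$ follows from (3) and (4).

Let $\alpha\ge1/2$. By (3) and (16), $\Delta(p)(1-p/\beta)$ decreases from $\infty$ to $0$ on $(0,\beta)$, so $p_\epsilon$ is well defined. Thus $R(\epsilon)$ is the infimum over $p<p_\epsilon$ of $\mathrm{kl}(q,p)$, where $q=p+\beta\epsilon/\Delta(p)$. Along this curve, with $z=\ln\frac{1-p}p$, equations (15) and (16) give
$$
\frac{d}{dz}\mathrm{kl}(q,p)=\ell q'+q-p=\ell(q-p)\Big[\omega(\ell)-p-\frac{\omega(z)-p}2\Big].
$$
This is positive because $\omega(\ell)\ge\omega(z)>p$. The infimum is therefore the limit as $p\uparrow p_\epsilon$, where $q\to\beta$. ∎

### 4.5 Proof of Proposition 5

(a) Since $G(\epsilon)\sim\epsilon^2/(2V)$ as $\epsilon\to0$, Proposition 4 gives the inequality "$\ge$". For the converse, we use Le Cam's two-point method [10].

Fix $\xi>1$, and put
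$$
\eta=\frac{\xi\beta\epsilon}{\Delta(p_*)},\qquad p_1=p_*,\qquad r=p_*-\eta,\qquad p_0=p_*-2\eta.
$$
With $y=\min\{\Delta(p_0),\Delta(p_1)\}$, both $yB_{p_0}$ and $yB_{p_1}$ lie in $\mathcal C$. Their CVaRs are $yp_i/\beta$. By continuity of $\Delta(\cdot)$, these differ by more than $2\epsilon$ when $\epsilon$ is small.

For any estimator, the events $A_i=\{|\tilde c_n-yp_i/\beta|>\epsilon\}$ thus cover the sample space. One of them, say $A_i$, has probability at least $1/2$ when the samples are drawn from $yB_r$. Under this law, the log-likelihood ratio against $yB_{p_i}$ is at most $n\,\mathrm{kl}(r,p_i)+O(\sqrt n)$ with probability at least $3/4$, by Chebyshev's inequality. A change of measure shows that, under $yB_{p_i}$,
$$
\mathbb P[A_i]\ge\tfrac14\exp\big(-n\,\mathrm{kl}(r,p_i)-O(\sqrt n)\big),
$$
uniformly over estimators. As $\epsilon\to0$,
$$
\mathrm{kl}(r,p_i)\sim\frac{\eta^2}{2p_*(1-p_*)}=\frac{\xi^2\epsilon^2}{2V}.
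$$
Letting $\xi\downarrow1$ proves (a).

(b) For fixed $t$, we have $\phi_p(\ln(1/p)+t)\to\ln(1+e^t)$ as $p\to0$. So (3) gives $\Delta(p)=b\ln(1/p)+O(1)$. Since $\mathrm{kl}(\beta,p)\sim\beta\ln(1/p)$, the choice $q=\beta$ yields $R(\epsilon)\le(1+o(1))\beta\epsilon/b$. Conversely, Section 4.4 shows that $R(\epsilon)\ge G(\epsilon)\sim\beta\epsilon/b$. ∎

## 5 Conclusions

For sub-Gaussian and sub-exponential losses, the empirical CVaR satisfies two-sided bounds whose leading constant is the best that any estimator can achieve. Distributions with two atoms determine this constant, as well as the exact worst-case exponent of upper deviations.

Two questions about lower deviations remain open. The exact exponent is identified here only for $\alpha\ge1/2$ and $\epsilon\le\epsilon_0$, although Propositions 3 and 4 apply outside this range. We also do not know whether the factor $2$ in the lower deviation bounds can be removed.
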